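# When is complete enumeration optimal for randomization procedures?

Claude

*Autonomous unpublished manuscript*

Gray codes compute an exact resampling distribution by visiting every resample. We ask whether much less work can suffice. Assuming the strong exponential time hypothesis, the exact bootstrap distribution of a least squares coefficient cannot be computed in time $(4-\epsilon)^n$, even with at most $\log\log n$ covariates. The tour through the roughly $4^n$ compositions thus has the best possible exponent. Corresponding bounds hold for Hartigan's subsets and, for power sum statistics of large enough degree, for sign change and permutation tests. Assuming only the exponential time hypothesis, Pitman's correlation test needs time $n^{\Omega(n)}$. The bounds concern worst-case data with polynomially many digits. For semialgebraic functions of a fixed number of means, enumeration can be beaten by an exponential factor.

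*Keywords:* Bootstrap, complete enumeration, exponential time hypothesis, Gray code, least squares, permutation test

## 1. Introduction

This paper studies the amount of work needed for an exact resampling distribution. Diaconis and Holmes (1994) showed how to run through all sign changes, subsets, bootstrap resamples or permutations by small steps, updating the statistic along the way. That makes each resample cheap. The number of resamples remains, and they report a practical limit near $n=20$. The question here is whether this number is a feature of the method or of the problem.

Their main example is the bootstrap of the correlation coefficient for 15 law schools. Grouping equal resamples leaves $\binom{29}{14}$ compositions, and about $4^n$ for a sample of size $n$. We will see that for this statistic $3.18^n$ arithmetic operations are enough. Now replace the correlation by one coefficient of a multiple regression, and let the number of covariates grow extremely slowly with $n$. Under a standard hypothesis of complexity theory, no algorithm can then replace 4 by a smaller number.

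The results are listed below. ETH and SETH are the exponential time hypothesis and its strong form, stated in Section 2.1. The iterated logarithm $\log^*n$ is at most 5 for $n\le2^{65536}$. In the first four rows $\epsilon>0$ is arbitrary, and the constants $K$ and $m$ depend on it.

| Procedure | Statistic | Dimension | Impossible running time | Assuming |
|---|---|---|---|---|
| Bootstrap | least squares coefficient | $K^{\log^*n}$ | $4^{(1-\epsilon)n}$ | SETH |
| Hartigan's subsets | least squares coefficient | $K^{\log^*n}$ | $2^{(1-\epsilon)n}$ | SETH |
| Sign changes | sum of $m$th powers | $K^{\log^*n}$ | $2^{(1-\epsilon)n}$ | SETH |
| Permutations | sum of $m$th powers | $K^{\log^*n}$ | $(n!)^{1-\epsilon}$ | SETH |
| Permutations | correlation | 1 | $(n!)^c$, some $c>0$ | ETH |

These are worst-case statements about exact answers, and the hard data sets have polynomially many digits. Long numbers are unavoidable in such low dimension. For the first three procedures, the law of $d$ sums of $B$-bit integers can be found by convolution in time polynomial in $(n2^B)^d$, as in Pagano and Tritchler (1983).

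Section 2 sets up the problem, proves a packing lemma and applies it to Fisher's randomization test. Section 3 contains the main result, on the bootstrap and Hartigan's subsets. Section 4 treats permutation tests. Section 5 shows that the dimension cannot be held fixed as $\epsilon\to0$ for semialgebraic statistics of bounded complexity. Earlier work is discussed where it is used.

## 2. Satisfiability, packing and Fisher's test

### 2.1. *The problem and two hypotheses*

Let $\Omega_n$ be one of four spaces: the sign vectors, the non-empty subsets of $\{1,\dots,n\}$, the permutations, or the compositions
$$C_n=\{(k_1,\dots,k_n):k_i\ge0\text{ integer},\ k_1+\dots+k_n=n\}.$$
The first three carry the uniform distribution. A composition has probability $n!/(n^n\prod k_i!)$.

An *exact algorithm* for a statistic $T$ takes rational data and a rational $t$, and returns $P\{T\le t\}$. It has *exponent* $\alpha$ if its number of bit operations is at most $|\Omega_n|^\alpha$ times a polynomial in the length of the input. For all the statistics below, a Gray code gives exponent 1.

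A $\kappa$-formula is a conjunction of clauses, each a disjunction of at most $\kappa$ literals. Let $N$ be its number of variables. We use two unproved hypotheses due to Impagliazzo and Paturi (2001).

* **ETH.** For some $c_0>0$, satisfiability of 3-formulas cannot be decided in time $O(2^{c_0N})$.
* **SETH.** For every $\epsilon>0$ there is a $\kappa$ such that satisfiability of $\kappa$-formulas cannot be decided in time $O(2^{(1-\epsilon)N})$.

Our reductions are deterministic. They also exclude randomized algorithms if the hypotheses are assumed for these.

We need the sparsification lemma of Impagliazzo *et al.* (2001) in the following form. *For every $\kappa$ and $\eta>0$ there is a $\Delta$ such that a $\kappa$-formula can be reduced, in time $2^{\eta N}N^{O(1)}$, to at most $2^{\eta N}$ $\kappa$-formulas on $N$ variables, each variable occurring in at most $\Delta$ clauses. The original is satisfiable if and only if one of these is.* The usual statement gives $O(N)$ clauses. Trying all values of a small fraction of the variables, the most frequent ones, gives this form. We call the resulting formulas *sparse*.

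The proofs from SETH all begin in the same way. Given $0<\epsilon<1$, choose $\kappa$ for which time $O(2^{(1-\epsilon/2)N})$ is impossible, and let $\eta$ be a small multiple of $\epsilon$. It is then enough to show that an exact algorithm of exponent $1-\epsilon$ decides a sparse formula in time
$$2^{(1-\epsilon+C\eta+o(1))N},\qquad C\text{ an absolute constant}.\tag{2.1}$$
Other constants may depend on $\epsilon$, $\kappa$ and $\Delta$. To *guess* an object means to try all its possible values. We assume throughout that $N$ is large, and that the formula has at least one clause and no empty clause.

### 2.2. *A packing lemma*

Define $\log^*D$ as the number of applications of $D\mapsto\lceil\log_2D\rceil$ needed to reach 1. The next lemma gets many values of a polynomial from a single evaluation. The use of Chinese remainders to lower dimension is due to Williams (2018), and the recursion is due to Chen (2020). They treat inner products. We need general polynomials, and a packing that is linear in its inputs, since resampling acts linearly on sums.

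**Lemma 1** Let $F$ be a polynomial of degree at most $m$ with non-negative integer coefficients. Let $W\ge1$ be an integer with $F(1,\dots,1)\le W$, and put $w=\lceil\log_22W\rceil$. For every $D\ge1$ there are non-negative integers $B,e_1,\dots,e_D$ with
$$Dw\le B\le(2m+10)^{\log^*D}Dw,\qquad W\sum_se_s\le2^B,$$
and with the following property. If $A_1,\dots,A_D$ are vectors with entries in $\{0,\dots,W\}$ and $X=\sum e_sA_s$, then $0\le F(X)<2^{(m+1)B}$, and $F(X)$ determines $F(A_1),\dots,F(A_D)$. For fixed $m$, construction and decoding take time polynomial in $B$.

*Proof* The bound on $F(X)$ follows from $F(X)\le W2^{mB}$. For the rest we use induction, starting with $e_1=1$ and $B=w$ when $D=1$.

For $D\ge2$ put $D'=\lceil\log_2D\rceil$ and $E=\lceil D/D'\rceil\le2D/D'$. Divide the vectors into $E$ groups of size $D'$, padding with zeros. Pack group $g$ into a vector $X_g$ by induction, with bound $B'$.

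Let $\mu_g$ be the least power of the $g$th prime that is at least $2^{(m+1)B'}$. That prime is at most $D^2\le2^{2B'}$, so $P=\prod\mu_g\le2^{(m+3)B'E}$. Choose $0\le u_g<P$ congruent to 1 modulo $\mu_g$ and to 0 modulo the other moduli. Put $X=\sum u_gX_g$. This defines the $e_s$, and
$$W\sum_se_s\le EP\,2^{B'}\le2^B,\qquad B=(m+5)B'E.$$
The stated bounds on $B$ follow from those on $B'$. Finally
$$X\equiv X_g\pmod{\mu_g}\quad\text{for all }g.\tag{2.2}$$
Since $0\le F(X_g)<\mu_g$, the remainder of $F(X)$ modulo $\mu_g$ is $F(X_g)$. Decode this by induction. ∎

*Remarks* 1. We call the vectors $A_s$ *slots*. In each application we take
$$L=(4m+20)^{\log^*N},\qquad D=O(N/L),\qquad W=L^{O(1)}.\tag{2.3}$$
Then $B=O(N2^{-\log^*N}\log^*N)=o(N)$. So $F(X)$ has only $2^{o(N)}$ possible values, and we can afford to ask for the probability of each.

2. For $D\ge2$ the decoding works for any integer vector $X$ satisfying (2.2). Also $P\le2^B$. This is used in Section 4.3.

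### 2.3. *Fisher's randomization test*

For paired differences $x_i\in\mathbb Q^d$ and signs $\sigma_i=\pm1$, let
$$T_m=\sum_{a=1}^d\Big(\sum_i\sigma_ix_{ia}\Big)^m.$$
For even $m$ this is equivalent to the $\ell_m$ norm of the mean difference. Power sums of this kind are used in genetic association testing (Pan *et al.*, 2014).

**Theorem 1** Assume SETH. For every $\epsilon>0$ there are an even $m$ and a constant $K$ such that no exact algorithm for $T_m$ with $d\le K^{\log^*n}$ has exponent $1-\epsilon$.

*Proof* Take a sparse formula and an even $m\ge\kappa$. For $z\in\{0,1\}^N$ let $s_c(z)$ be the number of true literals in clause $c$. This is affine in $z$. The polynomials $(s+j)^m$, $0\le j\le m$, span the polynomials in $s$ of degree at most $m$. Hence there are rational constants $\alpha_j$ such that the number of false clauses is
$$\sum_{j=0}^m\alpha_j\sum_c\{s_c(z)+j\}^m.\tag{2.4}$$

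Divide the clauses into batches of at most $L$, with all but one batch full. For each batch and each $j$, form the slot with entries $s_c(z)+j$, padded with zeros to length $L$. Apply Lemma 1 with $F(X)=\sum_{a=1}^LX_a^m$ and $W=\max(L,2m)$. Then (2.3) holds, and $F(X)$ determines (2.4).

The packed vector has the form $X=c_0+\sum_{v=1}^Nz_vc_v$. Take $n=N+1$ observations, $x_0=2c_0+\sum_{v\ge1}c_v$ and $x_v=c_v$. With $z_v=(1+\sigma_0\sigma_v)/2$ we get $\sum\sigma_ix_i=2\sigma_0X$, so $T_m=2^mF(X)$.

Thus $2^{o(N)}$ calls to the exact algorithm find all values of $F(X)$ that occur. The formula is satisfiable if and only if (2.4) vanishes for one of them. This takes time (2.1). ∎

*Remark* Digits can be traded for dimension here. Putting all clauses in one batch gives $D=m+1$. The same lower bound then holds with $d=O(n)$ and integer data of $O(\log n)$ bits.

## 3. The bootstrap and Hartigan's subsets

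### 3.1. *Introduction*

Let the data be pairs $(x_i,y_i)$ with $x_i\in\mathbb Q^p$. A resample is a vector of counts $k$. It is a composition for the bootstrap, and a zero-one vector for the subsets of Hartigan (1969). The statistic is one coordinate of the vector $\hat\beta(k)$ minimizing
$$\sum_ik_i(y_i-x_i\cdot\beta)^2.$$
The design is arbitrary and need not contain an intercept. If the minimizer is not unique, take the shortest one.

Enumeration over compositions was proposed by Fisher and Hall (1991). Diaconis and Holmes (1994, Section 3) combined it with a Gray code and low rank updates for regression. Bertsimas and Sturt (2020) proved that the exact bootstrap is #P-hard. That leaves the rate of growth open: for the mean, about $2^n$ operations suffice (Section 5). We know of no earlier lower bound that reaches the size of $C_n$.

**Theorem 2** Assume SETH. For every $\epsilon>0$ there is a constant $K$ such that no exact algorithm for a least squares coefficient with $p\le K^{\log^*n}$ covariates has exponent $1-\epsilon$. This holds for the bootstrap and for Hartigan's subsets.

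In particular, for $p\le\log\log n$ no exponent below 1 is possible.

The proof occupies the rest of this section, and it has three obstacles to overcome. Each bootstrap count must carry almost two binary variables, so the clauses become polynomials of high degree in single counts. A least squares coefficient, however, is a ratio of determinants that have degree at most one in each count. Finally, most resamples encode nothing and must be filtered out.

We describe the bootstrap, and give the changes for subsets as they arise.

### 3.2. *Compositions as truth assignments*

Take a sparse formula. Choose $b$ so large that $|C_b|\ge2^r$, where $r=\lceil(2-\eta)b\rceil$. Fix an injection of $\{0,1\}^r$ into $C_b$, and call its values *codewords*. Divide the variables into groups of $r$, and give each group $b$ *coding counts*. For subsets take $b=r=1$, with codewords 0 and 1.

Next choose $g$ so large that $R=bg$ satisfies $\log_2(R+1)\le\eta g$. Suppose the coding counts lie in $\{0,\dots,R\}$. Count one fault for each group that is not a codeword. Count one more for each clause whose groups are all codewords and make it false.

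Each fault indicator involves at most $\kappa b$ counts and comes from a finite list of functions. Interpolate these functions and clear denominators. This gives an integer polynomial $G$, of degree at most $R$ in each count, such that
$$G\text{ has a zero with entries in }\{0,\dots,R\}\iff\text{the formula is satisfiable}.\tag{3.1}$$

Call an integer polynomial *sparse* if three quantities are bounded independently of $N$: its degree, its non-constant coefficients, and the number of monomials containing any one variable. Then $G$ is sparse. The variables of a sparse polynomial can be coloured greedily with $O(1)$ colours so that distinct variables in a monomial have different colours.

### 3.3. *Removing powers*

The device used here is the subcube construction from the theory of batch codes (Ishai *et al.*, 2004). Choose $u$ so large that $R\log_2(2uR)\le\eta u$. Colour the variables of $G$, and arrange the counts of each colour in cubes $\{1,\dots,u\}^R$. Fill the incomplete cubes with $O(1)$ new coding counts that do not occur in $G$. The number of coding counts is now
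$$n_1=bN/r+O(1).$$

There are $Rn_1/u$ lines parallel to an axis. For each line $e$, guess a value $\tau_e\in\{0,\dots,uR\}$. This is at most $2^{\eta n_1}$ guesses. Consider the equations
$$\sum_{i\in e}k_i=\tau_e\quad\text{for all lines }e.\tag{3.2}$$
Let $e(i,h)$ be the line through $i$ in direction $h$. In every monomial of $G$, replace $k_i^j$ by
$$\prod_{h=1}^j\Big(\tau_{e(i,h)}-\sum_{i'\in e(i,h),\ i'\ne i}k_{i'}\Big).$$
The result $G'$ is sparse, and equals $G$ whenever (3.2) holds. It has degree at most one in each count. Indeed, lines through $i$ meet only at $i$, and distinct variables of a monomial of $G$ lie in distinct cubes.

To test (3.2) we use random multipliers. Let $q$ be the power of 2 with $uR<q\le2uR$. For each line introduce $\log_2q$ *pairs* of new counts. Each pair will be required to have sum 1. Let $\lambda_e\in\{0,\dots,q-1\}$ have the first members of these pairs as its binary digits. This adds at most $2\eta n_1$ counts. Put
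$$\Lambda=\sum_e\lambda_e\Big(\sum_{i\in e}k_i-\tau_e\Big).$$
This too is sparse and has degree at most one in each count.

### 3.4. *Classes, cells and paths*

Colour the counts afresh with $\chi=O(1)$ colours, so that the variables in any monomial of $G'$ or $\Lambda$ have different colours. The second member of a pair occurs in no monomial, and we give it the colour of the first. Call the colours *layers* $1,\dots,\chi$.

Let $L=(4\chi+20)^{\log^*N}$. Split each layer into at most $L$ *classes* of size $O(N/L)$, keeping pairs together. Add a *root* class, numbered 0, in layer 0. Each class is now completed and divided into *cells*, and each cell $j$ is given a prescribed sum $\nu_j$.

1. The coding counts of a class are divided into cells of size $g$, with at most one smaller cell. We guess the sum of each cell, between 0 and $b$ times its size. This is at most $2^{\eta n_1+o(N)}$ guesses. For the bootstrap, keep only the guesses with total $n_1$.
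2. Each pair is a cell with sum 1.
3. Every class, including the root, receives one new count, its *marker*. This is a cell with sum 1.
4. For the bootstrap only, the root receives one more count. This is a cell whose sum is one plus the number of pairs.

There will be one observation for each count, so
$$n\le(1+2\eta)n_1+o(N).\tag{3.3}$$
Write $n_a$ for the total of the prescribed sums in class $a$. For the bootstrap, $\sum_an_a=n$. Call a resample *valid* if every cell has its prescribed sum. In a valid resample all coding counts are at most $R$.

**Lemma 2** The formula is satisfiable if and only if, for some guess,
$$P\{\text{valid},\ G'=0,\ \Lambda\equiv0\}-P\{\text{valid},\ G'=0,\ \Lambda\equiv q/2\}>0,\tag{3.4}$$
where congruences are modulo $q$.

*Proof* Given validity and the coding counts, the pairs are independently $(1,0)$ or $(0,1)$ with equal probabilities. So the $\lambda_e$ are independent and uniform modulo $q$. Hence $\Lambda$ is uniform on the subgroup of $\mathbb Z/q\mathbb Z$ generated by the errors in (3.2).

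These errors are less than $q$ in absolute value, so the subgroup is trivial exactly when (3.2) holds. Every other subgroup contains $q/2$. The left side of (3.4) is therefore
$$P\{\text{valid},\ G=0,\ (3.2)\text{ holds}\}.$$

If this is positive, the formula is satisfiable by (3.1). Conversely, encode a satisfying assignment by codewords, and set the $O(1)$ extra coding counts to 1. Its line sums and cell sums are among the guesses, and for that guess the probability is positive. ∎

We next pack $G'$ and $\Lambda$ into one integer. Form a graph on the non-root classes and a sink $*$. There is an edge from each class to every class in a higher layer, and to the sink. For edge weights $A$, let $F(A)$ be the sum, over all paths from a class to the sink, of the product of the weights on the path. This polynomial has degree at most $\chi$, and $F(1,\dots,1)\le(L+1)^\chi$.

**Lemma 3** There are non-negative integers $c_{ia'}$ with $o(N)$ bits such that the edge weights
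$$X_{aa'}=\sum_{i\in a}c_{ia'}k_i$$
have the following property. For a valid resample, $F(X)$ is an integer in a known range $0\le F(X)<M=2^{o(N)}$, and it determines $G'$ and $\Lambda$.

*Proof* Put $Q=\chi LR^\chi+1$. Write a non-constant monomial as $k_{i_1}\cdots k_{i_h}$, with layers increasing. It defines a path through the classes of $i_1,\dots,i_h$ and on to the sink. Give the successive edges of this path the weights $Qk_{i_1},k_{i_2},\dots,k_{i_h}$.

Distribute the monomials of $G'$ and $\Lambda$ among slots. Those in one slot must come from the same polynomial, have the same coefficient, and use disjoint sets of classes. Each class meets $O(N/L)$ monomials, and there are $O(1)$ different coefficients. So a greedy assignment needs $D=O(N/L)$ slots.

Let $A_s$ carry the weights of the paths in slot $s$, and zero on all other edges. These paths meet only at the sink. Each full path contributes $Q$ times its monomial to $F(A_s)$. For a valid resample, their proper tails contribute at most $\chi LR^\chi<Q$ in all. Thus $\lfloor F(A_s)/Q\rfloor$ is the sum of the monomials in slot $s$. These sums determine $G'$ and $\Lambda$.

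Apply Lemma 1 with $m=\chi$ and $W=\max\{QR,(L+1)^\chi\}$. Condition (2.3) holds. In every slot, the weight of an edge leaving $a$ is linear in the counts of class $a$. So $X=\sum e_sA_s$ has the stated form. ∎

### 3.5. *The regression*

Path sums are computed by triangular linear systems, an idea familiar from Valiant (1979). Least squares can be made to solve such a system by weighting its rows, much as in the treatment of equality constraints by Van Loan (1985).

**Lemma 4** For each integer $0\le v<M$, the probability $P\{\text{valid},\ F(X)=v\}$ can be found by $2^{p+1}$ calls to an exact algorithm. Each call has $n$ observations, $p\le\chi L+1$ covariates and integer data with $N^{O(1)}$ bits.

*Proof* There is one coefficient $\beta_a$ for each class, and the statistic is $\hat\beta_0$. Write $k(a)$ and $k(j)$ for the actual totals of the counts in class $a$ and cell $j$. Call a resample *full* if $k(a)>0$ for every class.

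Number the cells $1,2,\dots$; there are at most $n$. For a cell $j$ in class $a$, put
$$\rho_j=n_ak(j)-\nu_jk(a).$$
This is an integer linear form in the counts of class $a$, and $|\rho_j|\le n^2$.

A full resample is valid if and only if all $\rho_j$ vanish. One direction is clear. For the other, the marker of class $a$ gives $k(a)=n_ak_{\rm marker}\ge n_a$. Equality follows for the bootstrap because both sides sum to $n$, and for subsets because counts are at most 1. Then $k(j)=\nu_j$ for every cell.

We build one data set for each set $U$ of classes. The large integers $V$ and $H$ will be fixed below, independently of $U$. Define integers $v_i$ by the identities of linear forms
$$\sum_{i\in a}k_iv_i=\sum_{\text{cells }j\text{ of }a}V^j\rho_j+V^{n+1}k(a)\mathbf 1\{a\in U\}.$$
For observation $i$ in class $a$ put
$$r_i(\beta)=\begin{cases}\beta_a-n_a\big(\sum_{a'}c_{ia'}\beta_{a'}+c_{i*}\big)-v_i,&a\ne0,\\[3pt] \beta_0-\sum_{a'\ne0}\beta_{a'}-v_i,&a=0.\end{cases}$$
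In the first line $a'$ runs over the classes in higher layers. Define $(x_i,y_i)$ by $x_i\cdot\beta-y_i=H^{\ell(a)}r_i(\beta)$, where $\ell(a)$ is the layer of $a$.

*Full resamples.* The coefficient $\beta_a$ occurs only in the rows of class $a$ and in rows of lower layers. Divide its normal equation by $k(a)H^{2\ell(a)}$. Apart from terms carrying a factor $H^{-2}$, the equations become
$$\beta_a=\frac{n_a}{k(a)}\Big(\sum_{a'}X_{aa'}\beta_{a'}+X_{a*}\Big)+\bar v_a\quad(a\ne0),\qquad\beta_0=\sum_{a\ne0}\beta_a+\bar v_0,\tag{3.5}$$
where $\bar v_a=\sum_{i\in a}k_iv_i/k(a)$. This system is triangular with unit diagonal. Its solution has root coordinate
$$\beta_0^\infty=\gamma_*+\sum_a\gamma_a\bar v_a.\tag{3.6}$$
Here $\gamma_a$ and $\gamma_*$ are the total weights of the paths from the root to $a$ and to the sink. The root is joined to each other class by an edge of weight 1, and the other edges have weights $n_aX_{aa'}/k(a)\ge0$.

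So $1\le\gamma_a\le\Gamma$ and $0\le\gamma_*\le\Gamma$, for a computable integer $\Gamma\ge M$ with $N^{O(1)}$ bits that does not depend on $V$ or the resample. Take $V=6\Gamma n^3$.

If the resample is valid and $U$ is empty, (3.6) equals $F(X)$. Otherwise expand (3.6) in powers of $V$, and let $V^j$ be the highest power with a non-zero coefficient. Then $j\ge1$, and this term has absolute value at least $V^j/n$. The remaining terms total at most $3\Gamma n^2V^{j-1}$ in absolute value. Hence
$$|\beta_0^\infty|\ge3\Gamma n^2>M+1.$$

The coefficients of (3.5), the entries of its inverse matrix, and the coefficients multiplying $H^{-2}$ are all bounded by $2^{N^{O(1)}}$. This is uniform in $U$, in $H\ge1$ and in the full resample. So an $H$ with $N^{O(1)}$ bits makes the normal equations non-singular and gives $|\hat\beta_0-\beta_0^\infty|<1/4$.

Let $E_v$ be the event $v-\frac12<\hat\beta_0\le v+\frac12$. We have shown that a full resample lies in $E_v$ exactly when $U$ is empty, the resample is valid, and $F(X)=v$.

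*Other resamples.* Suppose a resample misses class $a$. Adding $a$ to $U$, or removing it, changes only observations that have count zero. So $\hat\beta_0$ is unchanged, and the resample cancels from an alternating sum over $U$. Writing $P_U$ for probabilities under the data set indexed by $U$, we obtain
$$\sum_U(-1)^{|U|}P_U(E_v)=P\{\text{valid},\ F(X)=v\}.$$
Each term takes two calls. ∎

### 3.6. *Counting the cost*

*Proof of Theorem 2* By Lemmas 3 and 4, the left side of (3.4) is found with $2^{p+1}M=2^{o(N)}$ calls. There are at most $2^{2\eta n_1+o(N)}$ guesses. By Lemma 2 this decides the formula.

For the bootstrap, $|\Omega_n|\le4^n$ and $n_1\le N/(2-\eta)+O(1)$. For subsets, $|\Omega_n|\le2^n$ and $n_1=N+O(1)$. In both cases (3.3) gives $|\Omega_n|\le2^{(1+3\eta+o(1))N}$ for small $\eta$. An algorithm of exponent $1-\epsilon$ therefore leads to total time (2.1).

Finally $n\ge N/2$, so $\log^*N\le\log^*n+1$. Thus $p\le\chi L+1\le K^{\log^*n}$ for a suitable $K$. ∎

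## 4. Permutation tests

### 4.1. *Permutations as truth assignments*

Lower bounds of order $n^{\Omega(n)}$ under ETH are known for quadratic assignment (Cygan *et al.*, 2017). They are also known for deciding whether two weighted bipartite graphs have perfect matchings of equal weight (Socała, 2016). Those problems have whole matrices of weights to choose. The statistic $\sum x_iy_{\pi(i)}$ has a weight matrix of rank one. The next lemma shows that rank one is enough when the sum is read modulo many integers. Guessing the multiplicities of labels follows Cygan *et al.* (2017).

Fix $0<\gamma<1/2$, and put $r=\lfloor(1-2\gamma)\log_2N\rfloor$ and $n=\lceil N/r\rceil$. Then
$$\log_2n!\le\frac{(1+o(1))N}{1-2\gamma}.\tag{4.1}$$

**Lemma 5** Let $\mu_g$ be pairwise coprime moduli with product $P$, and let $X_g:\{0,1\}^N\to\mathbb Z^d$ be affine maps, all described by $N^{O(1)}$ bits. Suppose each map involves between 1 and $(\log N)^{O(1)}$ variables, and each variable is involved in $O(1)$ maps.

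Then in time $2^{o(N)}$ one can list data sets $(x_i,y_i,b_i)_{i\le n}$, with integers $1\le x_i\le nP$ and $1\le b_i\le n$ and vectors $y_i\in\{0,\dots,P_0-1\}^d$. Here $P_0$ is a product of $O(N^{1-\gamma}\log N)$ of the moduli. The data sets have three properties.

1. $Z(\pi)=\sum_ix_i(b_i-b_{\pi(i)})$ is non-negative for every $\pi$.
2. Each $\pi$ with $Z(\pi)=0$ represents an assignment $z$, and $\sum_ix_iy_{\pi(i)}\equiv X_g(z)\pmod{\mu_g}$ for all $g$.
3. Every assignment is represented in some data set.

*Proof* Divide the variables into $n$ words of $r$ bits, padding the last. Let $I_g$ be the set of words involved in $X_g$, and write
$$X_g(z)=\sum_{i\in I_g}\phi_{gi}(\text{word }i).$$

Join two words if they lie in a common $I_g$. This graph has degree $(\log N)^{O(1)}$. Colour it greedily, and cut the colour classes into $O(N^\gamma)$ *blocks* of size at most $N^{1-\gamma}$. Each $I_g$ meets each block at most once. Let $b_i$ be the number of the block containing $i$.

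Guess the multiset of values taken by the words in each block. The number of guesses is at most $(n+1)^{O(2^rN^\gamma)}=2^{o(N)}$. For each guess, write these values in any order as labels $\omega_j$ on the indices $j$ of the block.

By the Chinese remainder theorem, choose $x_i$ with $(b_i-1)P<x_i\le b_iP$ and
$$x_i\equiv\mathbf 1\{i\in I_g\}\pmod{\mu_g}\quad\text{for all }g.$$
Choose the least non-negative $y_j$ such that
$$y_j\equiv\phi_{gi}(\omega_j)\pmod{\mu_g}\quad\text{whenever }i\in I_g\text{ and }b_i=b_j.$$
There is at most one condition for each $g$, and a block meets only $O(N^{1-\gamma}\log N)$ of the sets $I_g$. This gives the bound on $y_j$.

For every $h$, the indices in blocks beyond $h$ have strictly larger $x_i$ than all other indices. So
$$\sum_{i:\,b_i>h}x_i\ \ge\sum_{i:\,b_{\pi(i)}>h}x_i,$$
with equality only if the two index sets coincide. Summing over $h$ shows that $Z(\pi)\ge0$, with equality exactly when $\pi$ preserves every block.

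Such a $\pi$ represents the assignment that gives word $i$ the value $\omega_{\pi(i)}$. The congruences in property 2 follow from the choice of $x_i$ and $y_j$. Every assignment arises for the guess that records its multisets. ∎

### 4.2. *Pitman's test*

Pitman's (1937) test of correlation is based on $S(\pi)=\sum x_iy_{\pi(i)}$. For ranks its exact law can be found in time $2^nn^{O(1)}$ by evaluating a permanent (van de Wiel and Di Bucchianico, 2001). One might hope for a similar rate with general measurements.

**Theorem 3** Assume ETH. There is a $c>0$ such that no exact algorithm for $S$ has exponent $c$. In particular, none runs in time $2^{O(n)}$ times a polynomial in the length of the input.

*Proof* Sparsify a 3-formula on $N_0$ variables with $\eta=c_0/3$. Give each clause $g$ two new binary variables. Let $X_g$ be their sum plus the number of true literals in the clause. The formula is satisfiable if and only if the equations $X_g=3$ have a common solution. There are now $N\le(1+2\Delta)N_0$ variables, and $0\le X_g\le5$.

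Apply Lemma 5 with $d=1$ and $\gamma=1/4$, taking the successive primes above 5 as moduli. Then $P_0=2^{O(N^{3/4}\log^2N)}$. The sum $X(\pi)=\sum x_iy_{\pi(i)}$ lies in $[0,H)$, where $H=n^2PP_0$. A solution exists if and only if, in some data set, some $\pi$ has $Z(\pi)=0$ and $X(\pi)\equiv3\pmod P$.

Use the pairs $(x_i,\,y_i+Hb_i)$ as observations. Then
$$S(\pi)-H\sum_ix_ib_i=X(\pi)-HZ(\pi).$$
The right side equals $v\in[0,H)$ exactly when $Z(\pi)=0$ and $X(\pi)=v$. Only $n^2P_0=2^{o(N)}$ such $v$ are congruent to 3 modulo $P$. Ask for the probability of each.

By (4.1), an algorithm of exponent $c$ then decides the original formula in time
$$2^{\{c_0/3+2c(1+2\Delta)+o(1)\}N_0}.$$
For small $c$ this contradicts ETH. ∎

*Remark* The bound also holds if only the $p$-value of the observed arrangement is wanted. Take integer data, ordered so that $S(\mathrm{id})$ is maximal. For $0<u\le u_0$, where $u_0$ exceeds the range of $S$, append a large $x_0$ and $y_0=y_1+u/(x_0-x_1)$. Let the observed arrangement be the transposition of 0 and 1.

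A permutation fixing 0 is at least as extreme as the observed one exactly when $S(\pi)\ge S(\mathrm{id})-u$. For any other permutation, the difference from the observed value is an integer not depending on $u$, plus $(x_i-x_1)u/(x_0-x_1)$ with $i=\pi^{-1}(0)$. For large $x_0$ the last term is less than 1 in absolute value, so the sign of the difference does not depend on $u$. These permutations therefore contribute a constant, which is found by taking $u=u_0$. Two $p$-values thus give any tail probability of $S$.

### 4.3. *Several responses*

For scalars $x_i$ and responses $y_i\in\mathbb Q^d$, let
$$T_m(\pi)=\sum_{a=1}^d\Big(\sum_ix_iy_{\pi(i)a}\Big)^m.$$

**Theorem 4** Assume SETH. For every $\epsilon>0$ there are an even $m$ and a constant $K$ such that no exact algorithm for $T_m(\pi)$ with $d\le K^{\log^*n}$ has exponent $1-\epsilon$.

*Proof* Form the slots and the polynomial $F$ as in Theorem 1. Let $X_g$ and $\mu_g$ be the vectors and moduli in (2.2). Each $X_g$ is affine and involves at most $\kappa L\lceil\log_2D\rceil=O(\log^2N)$ variables. Each variable is involved in at most $(m+1)\Delta$ of them. So Lemma 5 applies, with $\gamma=\eta$.

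Put $X(\pi)=\sum x_iy_{\pi(i)}$. Its entries are at most $n^2P^2\le n^24^B$. Hence $F(X(\pi))<M$ for a known integer $M=2^{o(N)}$. When $Z(\pi)=0$, this value determines the number of false clauses in the assignment represented by $\pi$, by Remark 2 after Lemma 1.

Add one more response,
$$y_{j0}=M\Big(\frac{\sum_ix_ib_i}{\sum_ix_i}-b_j\Big).$$
Then $T_m(\pi)=F(X(\pi))+\{MZ(\pi)\}^m$. Its values below $M$ come exactly from the permutations with $Z(\pi)=0$. Finding which of these values occur, in all the data sets, takes $2^{o(N)}$ calls and decides the formula.

By (4.1) the time is (2.1). The dimension is $L+1$, and $\log^*N\le\log^*n+1$. ∎

## 5. A fixed number of means

Now let the statistic depend only on a vector $\sum\sigma_iw_i$, $\sum k_iw_i$ or $\sum w_{i\pi(i)}$ in $\mathbb Q^d$, with $d$ fixed. Call it *semialgebraic* if $\{T\le t\}$ is described by a fixed Boolean combination of rational polynomial inequalities in this vector and $t$. The bootstrapped correlation coefficient is an example with $d=5$. A least squares coefficient with $p$ covariates is an example with $d=p(p+3)/2$.

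For these statistics enumeration is never optimal. The proof combines the splitting method of Horowitz and Sahni (1974) with known geometric data structures.

**Theorem 5** Fix a semialgebraic statistic of $d$ sums on any of the four spaces.

1. For every $\eta>0$, $P\{T\le t\}$ can be computed exactly in an expected $O(|\Omega_n|^{d/(d+1)+\eta})$ operations on real numbers.
2. For some $\delta>0$ there is an exact algorithm of exponent $1-\delta$.

*Proof* Fix $0<\theta<1$. We first split the space into $|\Omega_n|^{o(1)}$ products $\mathcal A\times\mathcal B$, with
$$|\mathcal A|\le|\Omega_n|^{\theta+o(1)},\qquad|\mathcal B|\le|\Omega_n|^{1-\theta+o(1)},$$
on each of which the vector of sums is additive and the probability factors.

For signs and subsets, cut after the first $\lfloor\theta n\rfloor$ coordinates, and correct afterwards for the empty set. For permutations, fix the image of the first $\lfloor\theta n\rfloor$ indices, in at most $2^n$ ways. Write a composition as a string of $n$ stars and $n-1$ bars, and cut after $\lfloor2\theta n\rfloor$ symbols. Fix the number of stars before the cut, and the two portions of the count that straddles it. This gives $O(n^3)$ products.

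In each product, regard $\mathcal A$ as a weighted set of points in $\mathbb R^d$. For each element of $\mathcal B$ we need the total weight in a translate of one semialgebraic set.

Agarwal *et al.* (2013) show that $h$ weighted points can be preprocessed in expected time $O(h^{1+\eta})$, so that the weight in any semialgebraic set of bounded complexity is found in time $h^{1-1/d}(\log h)^{O(1)}$. Their model is the real RAM. Taking $\theta=d/(d+1)$ gives the first claim.

For the second claim, map each point of $\mathcal A$ to the vector of its monomials up to a fixed degree. Every inequality becomes linear, so $\mathcal B$ gives $O(|\mathcal B|)$ hyperplanes in a fixed dimension. Dobkin and Lipton (1976) construct in time $O(|\mathcal B|^C)$ a search tree of logarithmic depth that locates a point relative to all the hyperplanes. Here $C$ depends only on the dimension. The numbers in the tree are rational functions of bounded degree in the input, so each operation has polynomial bit cost.

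Store at each leaf the total weight of the elements of $\mathcal B$ for which the event holds, increasing $C$ if necessary. Then look up every point of $\mathcal A$. With $\theta=C/(C+1)$ this gives any $\delta<1/(C+1)$. ∎

*Remark* Part 1 gives about $2^n$ operations for the bootstrap of a mean, and about $\sqrt{n!}$ for Pitman's test. For the bootstrap of a correlation the base is $4^{5/6}<3.18$. These are asymptotic rates, and we make no claim about samples as small as the law school data.

## 6. Conclusion

Under SETH, and for worst-case data, the Gray code tours have the right exponent for the bootstrap and the subset distribution of a regression coefficient. This is so once the number of covariates is allowed to exceed $K^{\log^*n}$ for every fixed $K$. For sign changes and permutations, power sums of large degree force the exponent as close to 1 as we please. For any fixed semialgebraic function of means, a smaller exponent is available.

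Three questions remain open. The first is whether every unbounded number of covariates already forces exponent 1. The second is whether Theorem 2 holds for data with few digits and many covariates. The third is the true exponent of Pitman's test, which under ETH is positive and at most $1/2$.
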